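# ON THE GINI INDICES OF ITERATED LORENZ CURVES

Claude

*Autonomous unpublished manuscript*

A Lorenz curve is a distribution function, so it has a Lorenz curve of its own, and every step of the resulting iteration produces a Gini index. We ask whether this sequence of indices determines, up to scale, a starting distribution on $[0,\infty)$ with a positive finite mean. The first $N-1$ indices determine the ordered income shares of $N$ persons. In contrast, no distribution with a non-zero absolutely continuous part is determined by the whole sequence. For distributions carried by an increasing sequence $x_k$, the boundary is set by the golden section $\varphi=\frac{1+\sqrt5}{2}$. If $s_k$ is the share of the mean contributed by $x_k$, the distribution is determined when $\varphi^{2k}s_k\to0$. It is not determined when $\varphi^{2k}s_k\to\infty$, provided that $1/x_k-1/x_{k+1}$ decays at most exponentially. In particular, a geometric distribution is determined if and only if its success probability exceeds $\frac{\sqrt5-1}{2}$.

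## INTRODUCTION

One inequality index cannot describe a distribution, but a sequence of indices can. The moments of the Lorenz curve, regarded as a distribution function, were proposed for this purpose in (*Aaberge*, 2000). A related characterization by generalized Gini coefficients is given in (*Kleiber* & *Kotz*, 2002). These quantities, like the higher-order Gini indices of (*Han, Wang* & *Wu*, 2025), are affine functionals of the Lorenz curve. Recovering the curve from them is a linear moment problem.

There is another natural way to go beyond the Gini index. We can take the Gini index of the Lorenz curve, then that of the Lorenz curve of the Lorenz curve, and so on. The underlying iteration was considered in (*Kämpke* & *Radermacher*, 2015). Its convergence to $x^\varphi$ from every starting distribution was proved in (*Ignatov* & *Yordanov*, 2024), where new dispersion indices are named as a possible application. A multivariate version is studied in (*Yordanov*, 2025). By the convergence theorem, the Gini indices of the iterates always tend to $\sqrt5-2$, so their limit says nothing about the start. We ask how much the whole sequence says. We have not found this question in the literature.

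The problem is non-linear, but we show that for any two distributions the equality of their indices is exactly a linear orthogonality relation. The test functions depend on both distributions and are uniformly comparable to exponentials whose rates grow like $\varphi^n$. The closest earlier results therefore concern Müntz systems $x^{\lambda_n}$ with $\sum1/\lambda_n<\infty$. Their span is never dense on a compact set of positive measure (*Borwein* & *Erdélyi*, 1997), while it is dense on suitable sequences increasing to 1 (*Borwein* & *Erdélyi*, 1993). General null sets are treated in (*Mao* & *Wu*, 2026). These theorems suggest a dichotomy, but they concern fixed linear systems, and we do not use them. We do use classical techniques for Chebyshev systems, namely counting sign changes and integral recursions for determinants (*Karlin* & *Studden*, 1966). The versions needed are proved below.

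## MAIN RESULTS

The results consist of three theorems and a corollary. All distributions are those of non-negative random variables $X$ with a positive finite mean $\mu$. For a distribution function $F$, put:

$$L_F(x)=\frac1\mu\int_0^xF^{-1}(u)\,du,\quad L_0=L_F,\quad L_{n+1}=L_{L_n},\quad G_n=1-2\int_0^1L_n(x)\,dx. \tag{1}$$

We call $(G_n)_{n\ge0}$ the *Gini sequence* of $F$. Its first term is the usual Gini index, and the next is $G_1=\int_0^1L_0(1-L_0)\big/\int_0^1(1-L_0)$. Objects attached to a second distribution $\tilde F$ carry a tilde. We call $F$ *determinate* if every $\tilde F$ with the same Gini sequence has $\tilde L_0=L_0$, that is, differs from $F$ only by scale.

Let $R_n$ be the inverse of $L_n$ on $(0,1]$, extended to 0 by continuity. Then:

$$L_{n+1}(x)=\frac1{m_n}\int_0^xR_n(u)\,du,\qquad m_n=\int_0^1R_n(u)\,du=\frac{1+G_n}2. \tag{2}$$

The function $R_0$ is continuous, concave and strictly increasing, with $R_0(0)\ge0$ and $R_0(1)=1$. Every such function comes from a distribution, unique up to scale. For $n\ge1$, $L_n$ is of class $C^1$ and $L_n'>0$ on $(0,1]$. By induction in (2), $L_n\in C^1[0,1]$ for $n\geq1$, $R_n\in C[0,1]$ and $G_n$ depend continuously on $R_0\in C[0,1]$.

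### 1.1. FINITE CASE

**Theorem 1.** *If $\tilde L_0\ne L_0$ and $\tilde G_j=G_j$ for $0\le j<n$, then $\tilde L_0-L_0$ changes sign at least $n$ times. Consequently:*

*(a) among populations of $N\ge2$ persons, $G_0,\dots,G_{N-2}$ determine the ordered income shares;*

*(b) a distribution with $m$ values is determined up to scale, among all distributions, by $G_0,\dots,G_{2m-2}$.*

**Proof.** Let $S_j\le\infty$ be the number of sign changes of $\tilde L_j-L_j$. Inversion reflects both graphs in the diagonal, so $\tilde R_j-R_j$ also has $S_j$ sign changes. Suppose that $\tilde L_j\ne L_j$ and $\tilde m_j=m_j$. By (2), $\tilde L_{j+1}-L_{j+1}$ is a non-zero primitive of $(\tilde R_j-R_j)/m_j$, and it vanishes at 0 and 1. The mean value theorem gives $S_j\ge S_{j+1}+1$. Hence $S_0\ge n$.

In (a), $\tilde L_0-L_0$ is piecewise affine with $N-1$ interior nodes and vanishes at both ends. So $S_0\le N-2$.

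In (b), $L_0$ has $m$ edges, and $\tilde L_0-L_0$ is convex over each of them. Over each edge it is therefore negative on at most one interval. As it vanishes at 0 and 1, no positive value precedes the negative interval of the first edge, and none follows that of the last edge. So $S_0\le2m-2$. ■

The count in (a) is optimal. The ordered shares fill a simplex of dimension $N-1$, which admits no continuous injection into $\mathbb R^{N-2}$.

### 1.2. LINEAR REDUCTION

Infinite supports require quantitative tools. The first is a differential form of inequalities (28)–(29) in (*Ignatov* & *Yordanov*, 2024).

**Lemma 2.** *For $n\ge1$, the elasticity $\theta_n(x)=xL_n'(x)/L_n(x)$ satisfies $1\le\theta_n\le2$ and $\theta_n=\varphi+O(\varphi^{-2n})$, uniformly in $x\in(0,1]$ and in $F$.*

**Proof.** Monotonicity and concavity give $xR_0(x)/2\le\int_0^xR_0\le xR_0(x)$, so $1\le\theta_1\le2$. If $a\le\theta_n\le b$, then $(u/x)^{1/a}\le R_n(u)/R_n(x)\le(u/x)^{1/b}$ for $u\le x$. Integration in $u$ gives $1+1/b\le\theta_{n+1}\le1+1/a$. Thus $\theta_n$ lies between the $n$-th and $(n+1)$-st terms of $1,2,\frac32,\frac53,\dots$. These Fibonacci ratios are $\varphi+O(\varphi^{-2n})$. ■

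For positive continuous weights $\omega_1,\dots,\omega_n$ on $[0,\infty)$, let $V(\omega_1,\dots,\omega_n)$ be the space spanned by 1 and the functions:

$$t\mapsto\int_{t>u_1>\dots>u_j>0}\omega_1(u_1)\cdots\omega_j(u_j)\,du,\qquad1\le j\le n. \tag{3}$$

A function $f$ belongs to it exactly when $f'/\omega_1\in V(\omega_2,\dots,\omega_n)$, where the empty list gives the constants. Rolle's theorem and induction give the *zero bound*: a non-zero element has at most $n$ zeros, even if those at which $f'=0$ are counted twice.

**Lemma 3.** *Fix $F$. There is a decreasing $C^1$ diffeomorphism $y:[0,\infty)\to(0,1]$ with the following property. To every $\tilde F$ correspond positive, continuous and integrable weights $w_0=-y',w_1,w_2,\dots$ such that:*

*(i) on each interval $[0,T]$, with a constant depending only on $T$,*

$$\log w_n(t)=-\varphi^{n-1}t+O(\varphi^{-n}); \tag{4}$$

*(ii) $w_n\in C[0,T]$ depends continuously on $\tilde R_0\in C[0,1]$;*

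*(iii) with $E(t)=(\tilde R_0-R_0)(y(t))$, the equalities $\tilde G_j=G_j$ for $0\le j\le n$ hold if and only if*

$$\int_0^\infty w_0Ef\,dt=0\quad\text{for all }f\in V(w_1,\dots,w_n). \tag{5}$$

**Proof.** Put $a_0(y)=y$ and $a_n=L_n\circ a_{n-1}$ for $n\ge1$. By Lemma 2, the product

$$P(y)=\prod_{j\ge1}\frac{\theta_j(a_{j-1}(y))}{\varphi}$$

converges uniformly and lies between two positive absolute constants. Let $y(t)$ be the inverse of $t(y)=\int_y^1P(u)\,du/u$, and regard $a_n$ as a function of $t$. The chain rule gives $-(\log a_n)'=\varphi^n\exp O(\varphi^{-2n})$. Hence on $[0,T]$:

$$\log a_n=-\varphi^nt+O(\varphi^{-n}),\qquad-a_n'=\varphi^n\exp\big(-\varphi^nt+O(\varphi^{-n})\big). \tag{6}$$

For $n\ge1$, let $\kappa_n$ be the slope of the chord of $\tilde R_n$ between $a_n=L_n(a_{n-1})$ and $\tilde L_n(a_{n-1})$. When these points coincide, we take the derivative. Define:

$$w_n=-\varphi^{1-n}\kappa_na_n'. \tag{7}$$

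Concavity and Lemma 2 give $\kappa_n\le\tilde R_n(a_n)/a_n\le a_n^{-1/2}$, so $w_n$ is integrable. Since $\kappa_n$ is the average of $\tilde R_n'=1/(\tilde L_n'\circ\tilde R_n)$ between the ends of the chord, $w_n$ is positive and continuous, and (ii) holds.

By (6) and Lemma 2, every point $\xi$ between the ends of the chord satisfies:

$$\log\xi=-\varphi^nt+O(\varphi^{-n}),\qquad\log\tilde R_n(\xi)=-\varphi^{n-1}t+O(\varphi^{-n}).$$

The elasticity of $\tilde R_n$ is $\varphi^{-1}\exp O(\varphi^{-2n})$. Therefore:

$$\kappa_n=\varphi^{-1}\exp\big((\varphi^n-\varphi^{n-1})t+O(\varphi^{-n})\big).$$

Together with (6) and (7), this proves (4). For $n=0$, (4) follows from (6) alone.

For (iii), put $E_0=E$ and $E_{n+1}(t)=\int_t^\infty w_nE_n$. We claim that if $\tilde m_j=m_j$ for $j<n$, then for some $c_n\ne0$:

$$E_{n+1}(t)=c_n\int_0^{a_n(t)}(\tilde R_n-R_n)(u)\,du. \tag{8}$$

For $n=0$ this is a change of variables. Suppose that it holds for $n-1$ and that $\tilde m_{n-1}=m_{n-1}$. By (2), $E_n$ is a non-zero constant multiple of $(\tilde L_n-L_n)(a_{n-1})$. Moreover:

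$$(\tilde R_n-R_n)(a_n)=\tilde R_n\big(L_n(a_{n-1})\big)-\tilde R_n\big(\tilde L_n(a_{n-1})\big)=-\kappa_n\,(\tilde L_n-L_n)(a_{n-1}).$$

So $w_nE_n$ is a non-zero constant multiple of $(\tilde R_n-R_n)(a_n)\,a_n'$, which gives (8).

At $t=0$, the right side of (8) is $c_n(\tilde m_n-m_n)$. By induction, the equalities in (iii) are equivalent to $E_1(0)=\dots=E_{n+1}(0)=0$. By Fubini's theorem, these are the relations (5) for the constant 1 and the functions (3). ■

The errors in (4) are summable in $n$. The next lemma uses this to compare the test functions with exponentials.

**Lemma 4.** *Let $0=\lambda_0<\lambda_1<\dots$, and let positive continuous weights satisfy:*

$$\sum_{j\ge1}\max_{0\le t\le T}\big|\log\omega_j(t)+(\lambda_j-\lambda_{j-1})t\big|\le\log B<\infty.$$

*There are functions $v_0=1,v_1,\dots$ such that $v_0,\dots,v_n$ is a basis of $V(\omega_1,\dots,\omega_n)$ for each $n$, and:*

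$$0<B^{-q}\det\big[e^{-\lambda_{j_a}t_b}\big]\le\det\big[v_{j_a}(t_b)\big]\le B^q\det\big[e^{-\lambda_{j_a}t_b}\big] \tag{9}$$

*whenever $0\le j_1<\dots<j_q$ and $T\ge t_1>\dots>t_q\ge0$.*

**Proof.** On $(T,\infty)$, replace $\omega_j$ by the model weight $e^{-(\lambda_j-\lambda_{j-1})t}$. Put $I_0=1$ and:

$$I_j(t)=\int_{t<u_1<\dots<u_j}\omega_1(u_1)\cdots\omega_j(u_j)\,du.$$

On $[0,T]$, the function $I_j\prod_{i<j}(\lambda_j-\lambda_i)$ agrees with an element $v_j$ of the original space $V(\omega_1,\dots,\omega_j)$. For the model weights it equals $e^{-\lambda_jt}$.

Let $\hat I_j$ be formed in the same way from $\omega_2,\omega_3,\dots$, and put $t_0=\infty$. If $j_1\ge1$, subtracting consecutive columns gives:

$$\det[I_{j_a}(t_b)]=\int_{\{t_b<u_b<t_{b-1},\ 1\le b\le q\}}\det[\hat I_{j_a-1}(u_b)]\prod_b\omega_1(u_b)\,du. \tag{10}$$

If $j_1=0$, the same formula holds with $a$ and $b$ running from 2 to $q$. Iterating (10) expresses the determinant as the integral of a product of weights over a set of positive measure that does not depend on the weights. Each weight occurs at most $q$ times in the product. Comparison with the model weights gives (9), which also shows that the $v_j$ are independent. ■

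### 1.3. DETERMINATE CASE

We say that $F$ is *carried by an increasing sequence* if $X$ takes the values $0\le x_1<x_2<\dots$, each with positive probability, and no others. We then write:

$$s_k=\frac{x_k\,\mathbb P(X=x_k)}{\mu},\qquad y_k=s_1+\dots+s_k,\qquad y_0=0. \tag{11}$$

For $x_k>0$, the function $R_0$ is affine on $[y_{k-1},y_k]$ with slope $\mu/x_k$.

**Theorem 5.** *If $F$ is carried by an increasing sequence and $\varphi^{2k}s_k\to0$, then $F$ is determinate.*

**Proof.** Suppose that $\tilde F$ has the same Gini sequence and that $\tilde R_0\ne R_0$. We use the notation of Lemma 3.

The difference $\tilde R_0-R_0$ is concave on $[y_{k-1},y_k]$, so the set where it is positive there is an interval. Mark the two ends of that interval, or mark $y_k$ twice if it is empty. The difference does not change sign before the first mark or between consecutive marks. Since $1-y_k=o(\varphi^{-2k})$, the $k$-th mark is at distance $o(\varphi^{-k})$ from 1.

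By Theorem 1, there are infinitely many sign changes. Discard superfluous marks, pass to the variable $t$, and replace $E$ by $-E$ if necessary. We obtain $\infty=t_0>t_1>t_2>\dots>0$ such that:

$$\varphi^kt_k\to0,\qquad(-1)^kE\ge0\ \text{ on }(t_{k+1},t_k), \tag{12}$$

and $E>0$ on some interval $[T',T]$ with $t_1<T'<T$.

By (4), Lemma 4 applies to $w_1,w_2,\dots$ with $\lambda_j=\varphi^{j+1}$ for $j\ge1$. Consider:

$$\Delta_N(t)=\det\big[v_j(t),v_j(t_1),\dots,v_j(t_N)\big]_{j=0}^N.$$

By (9) and the zero bound, $\Delta_N$ has the sign $(-1)^k$ on $(t_{k+1},t_k)$ for $0\le k\le N$. Thus $E\Delta_N\ge0$ on $[t_{N+1},\infty)$, and (5) gives:

$$\int_{T'}^Tw_0E\Delta_N\,dt\le\int_0^{t_{N+1}}w_0|E\Delta_N|\,dt.$$

Let $f_N$ be the same determinant formed with $e^{-\lambda_jt}$ in place of $v_j$, divided by its positive constant term. It is a combination of $1,e^{-\lambda_1t},\dots,e^{-\lambda_Nt}$ with constant term 1 and zeros $t_1,\dots,t_N$. By (9), with $C$ independent of $N$:

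$$\min_{[T',T]}f_N\le CB^{2N+2}\max_{[0,t_N]}|f_N|. \tag{13}$$

We estimate both sides. Put $g_0=f_N$ and $g_{i+1}=g_i+g_i'/\lambda_{N-i}$. Each step removes the fastest exponential and keeps the constant term, so $g_N=1$. With $\lambda=\lambda_{N-i}$, we have $(e^{\lambda t}g_i)'=\lambda e^{\lambda t}g_{i+1}$. By Rolle's theorem and the zero bound, $g_i$ has exactly $N-i$ zeros in $[0,\infty)$, and its $k$-th largest zero is at most $t_k$. For any of its zeros $\zeta$:

$$g_i(t)=\int_\zeta^t\lambda e^{-\lambda(t-u)}g_{i+1}(u)\,du. \tag{14}$$

First take the smallest zero. On $[0,t_{N-i}]$, formula (14) gives $\max|g_i|\le(e^{\lambda t_{N-i}}-1)\max|g_{i+1}|$. These intervals increase with $i$, so:

$$\max_{[0,t_N]}|f_N|\le\prod_{k=1}^N\big(e^{\lambda_kt_k}-1\big). \tag{15}$$

Next take the largest zero, to the right of which $g_{i+1}$ is positive. For $u\ge t_1$ and $\delta>0$, formula (14) gives:

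$$\inf_{[u+\delta,\infty)}g_i\ge(1-e^{-\lambda\delta})\inf_{[u,\infty)}g_{i+1}.$$

At the step with $\lambda=\lambda_k$, use $\delta_k=(T'-t_1)/(2k^2)$. Since $\sum\delta_k<T'-t_1$, we get:

$$\min_{[T',T]}f_N\ge\prod_{k=1}^\infty\big(1-e^{-\lambda_k\delta_k}\big)>0. \tag{16}$$

By (12), the factors in (15) tend to 0. So the right side of (13) tends to 0, contradicting (16). ■

### 1.4. INDETERMINATE CASE

**Theorem 6.** *Suppose that one of the following holds:*

*(a) $F$ has a finite positive derivative at some point $x_*>0$;*

*(b) $F$ is carried by an increasing sequence, $\varphi^{2k}s_k\to\infty$, and $1/x_k-1/x_{k+1}\ge c^k$ for some $c>0$ and all large $k$.*

*Then there is a continuum of distributions with pairwise different Lorenz curves and the same Gini sequence as $F$. In particular, this holds whenever $F$ has a non-zero absolutely continuous part.*

**Proof.** The last assertion follows from (a) and Lebesgue's differentiation theorem. We will perturb the curvature of $R_0$ at a sequence of sites, using $r=1$ parameter per site in case (a) and $r=2$ in case (b).

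*Step 1. The sites.* The positive measure $-R_0''$ on $(0,1)$ is finite near 1. Let $\sigma$ be its image on the $t$-axis of Lemma 3. Then:

$$R_0(x)=R_0(0)+R_0'(1-)x+\int\min(x,y(t))\,\sigma(dt). \tag{17}$$

We choose points $\tau_0>\tau_1>\dots>0$ whose gaps $d_k=\tau_{k-1}-\tau_k$ satisfy:

$$\varphi^{rk}d_k\to\infty. \tag{18}$$

In both cases we define them for large $k$ and then renumber from 0.

In case (b), take $\tau_k=t(y_k)$. The gap $d_k$ is comparable to $s_k$, and $\sigma$ has an atom of mass $\mu(1/x_k-1/x_{k+1})$ at $\tau_k$.

In case (a), the left derivative of $R_0$ is $\mu/Q$, where $Q$ is the quantile function of $F^*(x)=\mu^{-1}\int_{[0,x]}u\,dF(u)$. Since $F^*$ has a finite positive derivative at $x_*$, so does $Q$ at $F^*(x_*)\in(0,1)$. At the corresponding point $t_*$ we therefore have $\sigma([t_*,t_*+h])=Dh+o(h)$ with $D>0$. For large $k$, the interval

$$U_k=\big[t_*+(3/4)^k,\ t_*+1.1\,(3/4)^k\big]$$

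has mass at least $D|U_k|/2$. Bisect it repeatedly, always keeping a closed half of largest mass. The limit point $\tau_k$ satisfies $\sigma([\tau_k-h,\tau_k+h])\ge Dh/4$ for $0<h\le|U_k|$. Since $3\varphi/4>1$, condition (18) holds.

In both cases, fix $\ell\in(0,1)$ so small that $\ell_k=\ell\varphi^{-rk}\le d_{k+1}/10$ for all $k$. The intervals $J_k=[\tau_k-\ell_k,\tau_k+\ell_k]$ are disjoint and lie in $(0,T)$, where $T=\tau_0+1$. Write $b_k\pi_{k,1}$, with $\pi_{k,1}$ a probability measure, for the restriction of $\sigma$ to $J_k$ in case (a) and to $\{\tau_k\}$ in case (b). The masses $b_k$ are positive and summable, and they decay at most exponentially.

*Step 2. The perturbations.* Put $\eta_0=1$ and:

$$\beta_k=\varphi^{r(k-1)-3/2},\qquad\gamma_k=\beta_kd_k,\qquad\eta_k=e^{-\gamma_1-\dots-\gamma_k}. \tag{19}$$

By (18), $\gamma_k\to\infty$, so $\eta_k$ decays faster than any exponential. Fix any $\varepsilon>0$ small enough that $\varepsilon\eta_k\le\ell b_k/4$ for all $k$.

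Consider sequences $z=(z_0,z_1,\dots)$ with $z_0=z_{0,1}\in\mathbb R$ and $z_k\in\mathbb R^r$ for $k\ge1$. With $|\cdot|$ the maximum norm, assume:

$$\|z\|=\sup_k|z_k|/\eta_k\le\varepsilon.$$

For $r=2$ and $k\ge1$, define a displacement and a linear functional by:

$$h_k=\frac{4\varphi^{-2k}z_{k,2}}{b_k},\qquad\pi_{k,2}(f)=\varphi^{-2k}\,\frac{f(\tau_k+h_k)-f(\tau_k)}{h_k}. \tag{20}$$

The quotient means $f'(\tau_k)$ if $h_k=0$. We have $|h_k|\le\ell_k$, and $z_{k,2}\pi_{k,2}$ is the signed measure that moves the mass $b_k/4$ from $\tau_k$ to $\tau_k+h_k$. Set:

$$\nu_z=\sum_k\big(z_{k,1}\pi_{k,1}+z_{k,2}\pi_{k,2}\big),\qquad R^z(x)=R_0(x)+\int\min(x,y(t))\,\nu_z(dt), \tag{21}$$

where the second summand in $\nu_z$ is absent if $r=1$ or $k=0$.

We have $\sigma+\nu_z\ge\sigma/2$. By (17), $R^z$ is continuous, non-negative, concave and strictly increasing. So $R^z/R^z(1)$ is the inverse Lorenz curve of a distribution $F_z$ with mean $\mu$. The $k$-th term of $\nu_z$ has total variation at most $b_k$. Hence coordinatewise convergence of $z$ implies uniform convergence of $R^z$.

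*Step 3. The equations.* Take the weights of Lemma 3 for $\tilde F=F_z$. Apply Lemma 4 to the list $w_0,w_0,w_1,w_2,\dots$, now with $\lambda_j=\varphi^{j-1}$ for $j\ge1$. By (4), the constant $B$ is independent of $z$. By Lemma 3(ii) and their construction, the functions $v_j\in C^1[0,T]$ depend continuously on $z$.

Fix $N\ge3$ and let $z_k=0$ for $k>N$. Let $A(z)$ be the matrix with entries $\pi_{i,1}(v_j)$ and, where defined, $\pi_{i,2}(v_j)$. Its rows are indexed by $0\le j<rN$, and its $rN+1$ columns are grouped by the sites $0\le i\le N$. It is continuous in $z$, and $A(z)z$ is the vector of the integrals $\int v_j\,d\nu_z$. We claim that:

$$A(z)z=0\quad\Longrightarrow\quad R^z(1)=1\ \text{ and }\ G_j(F_z)=G_j(F)\ \text{ for }0\le j\le rN-3. \tag{22}$$

Indeed, $\nu_z$ then annihilates $V(w_0,w_0,w_1,\dots,w_{rN-3})$, which contains 1 and $y$. Hence $R^z(1)=1$ and $E(t)=-\int(y(t)-y(u))_+\,\nu_z(du)$. For $f\in V(w_1,\dots,w_{rN-3})$, Fubini's theorem gives:

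$$\int_0^\infty w_0Ef\,dt=-\int\left(\int_0^uw_0(s)\int_0^sw_0(t)f(t)\,dt\,ds\right)\nu_z(du)=0,$$

because the function in brackets belongs to the annihilated space. Now (22) follows from Lemma 3(iii).

*Step 4. A uniform estimate.* We show that there is $K$, independent of $N$ and $z$, such that:

$$A(z)\xi=0\quad\Longrightarrow\quad|\xi_k|/\eta_k\le\tfrac12\|\xi\|\ \text{ for }K<k\le N. \tag{23}$$

Assign to site $k\ge2$ the $r$ rows with $r(k-1)\le j<rk$. For them:

$$\varphi^{1/2}\beta_k\le\lambda_j\le\varphi^{-1/2}\beta_{k+1}.$$

As $\varphi^{-1/2}<4/5$, it follows that:

$$\lambda_j-\beta_n\ge\lambda_j/5\ \text{ for }n\le k,\qquad\beta_n-\lambda_j\ge\beta_n/5\ \text{ for }n>k. \tag{24}$$

Use (9) with the single index $j$ and with the pair $(0,j)$. It shows that the entries of row $j$ at site $i$ have modulus at most:

$$B^2\max\big(1,\varphi^{2(k-i)}\big)\,e^{-\lambda_j(\tau_i-\ell_i)}.$$

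Multiply this row by $e^{\lambda_j\tau_k}/\eta_k$, and multiply the columns of site $i$ by $\eta_i$. Put $\rho_n=\varphi^2e^{-\gamma_n/10}$. For $i<k$, by (24) and $\ell_i\le d_{i+1}/10$, the scaled entries have modulus at most:

$$B^2\varphi^{2(k-i)}\exp\Big(\lambda_j\ell_i-\sum_{n=i+1}^k(\lambda_j-\beta_n)d_n\Big)\le B^2\prod_{n=i+1}^k\rho_n. \tag{25}$$

For $i\ge k$ we have $\lambda_j\ell_i\le1$, and the bound is:

$$eB^2\exp\Big(-\sum_{n=k+1}^i(\beta_n-\lambda_j)d_n\Big)\le eB^2\prod_{n=k+1}^i\rho_n. \tag{26}$$

Since $\rho_n\to0$, a product of $q$ consecutive terms $\rho_n$ is at most $C2^{-q}$, with $C$ independent of $q$ and of the starting index. So the moduli of the scaled entries of row $j$ outside site $k$ sum to $O(\rho_k+\rho_{k+1})$, which tends to 0.

It remains to bound the inverse of the scaled $r\times r$ block at site $k$. For $r=1$, its only entry is at least $1/(eB)$. For $r=2$, its entries have modulus at most $eB^2$. Apply (9) to the indices $j=2k-2$ and $j+1$ and the points $\tau_k$ and $\tau_k+h_k$. The determinant of the block has modulus at least:

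$$B^{-2}\varphi^{-2k}\,\frac{|e^{-\lambda_{j+1}h_k}-e^{-\lambda_jh_k}|}{|h_k|}\ge\frac{\varphi^{-2k}(\lambda_{j+1}-\lambda_j)}{eB^2}=\frac1{eB^2\varphi^4}. \tag{27}$$

The case $h_k=0$ follows by a limit. So the inverses are uniformly bounded. Solving the rows of site $k$ for $\xi_k/\eta_k$ gives (23).

*Step 5. The fixed point.* The square matrix obtained from $A(z)$ by deleting the column of site 0 is invertible. Otherwise, a non-zero combination of $v_0,\dots,v_{rN-1}$ would be annihilated by all functionals of the sites $1,\dots,N$. It would then have $r$ zeros in each of $J_1,\dots,J_N$, counting a double zero twice. This contradicts the zero bound.

Hence $A(z)$ has a unique kernel vector $\xi(z)$ with $\xi_0=1$, and it is continuous in $z$. By Brouwer's theorem, the map $z\mapsto\varepsilon\,\xi(z)/\|\xi(z)\|$ has a fixed point $z^{(N)}$ in the finite-dimensional ball $\|z\|\le\varepsilon$. It satisfies $A(z^{(N)})z^{(N)}=0$ and, by (23):

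$$\max_{k\le K}|z_k^{(N)}|/\eta_k=\varepsilon.$$

Let $z$ be a coordinatewise limit of a subsequence of $z^{(N)}$. The last equality gives $\|z\|=\varepsilon$. By (22) and continuity, $R^z(1)=1$ and $F_z$ has the same Gini sequence as $F$.

Finally, $R^z$ determines $\nu_z$, and the mass and first moment of $\nu_z$ on $J_k$ determine $z_k$. So different values of $\varepsilon$ give different Lorenz curves. ■

**Corollary 7.** *For $a>0$ and $0<p<1$, the negative binomial distribution*

$$\mathbb P(X=k)=\binom{k+a-1}{k}p^a(1-p)^k,\qquad k=0,1,\dots,$$

*is determinate if and only if $p>\frac{\sqrt5-1}2$. This includes the geometric distribution, for which $a=1$. Every Poisson distribution with positive mean is determinate.*

**Proof.** The share of the value $k$ is comparable to $k^a(1-p)^k$, and $1/k-1/(k+1)$ decays polynomially. Theorem 5 applies if $1-p<\varphi^{-2}$. Theorem 6(b) applies otherwise, including the case of equality, because $k^a\to\infty$. It remains to note that $1-\varphi^{-2}=\frac{\sqrt5-1}2$. The Poisson shares decay faster than any exponential, so Theorem 5 applies to them. ■

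## 2. DISCUSSION

**Remark 8.** The distribution function $x^\varphi$ is the only fixed point of the Lorenz map, and all its indices $G_n$ equal $\sqrt5-2$. By Theorem 6, a continuum of other Lorenz curves have exactly this Gini index at every step. By Theorem 1, each of them crosses $x^\varphi$ infinitely often. Thus a constant Gini sequence does not show that the iteration has reached its limit.

**Remark 9.** The indeterminacy in Theorem 6(a) is local. Since $\nu_z$ annihilates 1 and $y$, the function $R^z$ agrees with $R_0$ outside the interval spanned by the perturbation. The sites can be placed arbitrarily close to $t_*$. So $F_z$ can be made to agree with $F$ outside any given neighbourhood of $x_*$, and to have the same mean. The uniform, exponential, lognormal and finite-mean Pareto distributions therefore remain indeterminate even when both tails are known exactly.

**Remark 10.** The threshold has a simple interpretation. By (4), each further index resolves a scale $\varphi$ times finer than the previous one. Each income class carries two unknowns, its income and its size, and so uses up two indices. The indices keep ahead of the unknowns when successive income shares shrink by more than the factor $\varphi^2$.

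**Remark 11.** The theorems do not classify every distribution. They leave open the case in which $\varphi^{2k}s_k$ stays between two positive constants, and they do not cover general singular distributions. They also concern exact identification only. By Lemma 2, $G_n=\sqrt5-2+O(\varphi^{-2n})$ uniformly in $F$, so the later indices must be known very accurately to be of use.

## CONCLUSION

The Gini sequence identifies a finite population with the smallest possible number of continuous indices, yet it identifies no distribution with a density. For the discrete distributions of Theorems 5 and 6, the change occurs when the income shares decay like $\varphi^{-2k}$. The golden section thus governs both the limit of the Lorenz iteration and the information retained by its Gini indices.

Two natural problems remain. One is to decide determinacy at the critical rate in Remark 11. The other is to describe which sequences of numbers occur as Gini sequences.
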